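# Online Estimation from Offline Estimators Alone: A Hierarchy of Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline estimator is accurate on the covariates it was trained on, whereas an online estimator must be accurate on the next one. Foster, Han, Qian and Rakhlin showed that a learner who sees the covariates can convert the first kind into the second, and that an improper oracle defeats every learner who does not. We ask: *what can be learned from a sequence of proper offline estimators, with no access to covariates or outcomes?*

1. *Minimax rates.* For every binary class we determine the minimax error, up to a factor independent of the horizon $T$ and the offline error $\beta$. For fixed $\beta$, it is $\Theta(1)$ for finite classes, $\Theta(T)$ for classes of infinite Littlestone dimension, and otherwise $\Theta\big(\sqrt{T\log^{k-1}T}\big)$. The integer $k$ counts how often a query learner must change its mind about a single point. Every $k\ge1$ occurs.
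2. *Memory.* A learner who keeps only the latest estimator has linear error on every infinite class, even when the oracle is proper.

Finally, we show that for bounded regression and finite-alphabet density estimation, hiding the covariates does not change which classes are learnable from a proper oracle.

## 1 Introduction

Let $\mathcal F$ be a known class of functions from a covariate space $\mathcal X$ to a value space $\mathcal Z$. Let $\mathsf D$ be a loss on $\mathcal Z$, and let $f^\star\in\mathcal F$ be an unknown target. Covariates $x^1,\dots,x^T$ arrive one at a time. Before round $t$, an *offline oracle* such as least squares fits the data collected so far and returns an estimator $\hat f^t$ with

$$\sum_{s<t}\mathsf D\big(\hat f^t(x^s),f^\star(x^s)\big)\le\beta. \tag{1}$$

An *online* learner commits to an estimator $\bar f^t\sim\mu^t$ before $x^t$ is chosen, and pays

$$\mathbf{Est}^{\mathsf{On}}(T)=\sum_{t=1}^T\mathbb E_{\bar f^t\sim\mu^t}\,\mathsf D\big(\bar f^t(x^t),f^\star(x^t)\big). \tag{2}$$

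Foster et al. (2024) introduced *Oracle-Efficient Online Estimation* (OEOE) to study when (1) can be turned into a bound on (2). Their learner sees the estimators and the past covariates, but not the outcomes. They justify revealing the covariates with a lower bound (their Theorem 3.3): without covariates, the class of $N$ singletons forces error $\Omega(\min\{T,(\beta+1)N\})$.

The oracle in that lower bound is *improper*, meaning that it returns functions outside $\mathcal F$. Empirical risk minimization, least squares and maximum likelihood are all proper. It is also common for the owner of a dataset to publish successive versions of a fitted model and none of the data. This suggests the following question.

> *How well can one predict by watching a model being refit, without ever seeing a data point?*

### 1.1 Our Protocol: Covariate-Free Online Estimation

**Definition 1.1 (Admissible sequence).** A tuple $(f^\star,x^{1:T},\hat f^{1:T})$ is *$\beta$-admissible* if $f^\star,\hat f^1,\dots,\hat f^T\in\mathcal F$ and (1) holds for all $t\le T$.

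> **Protocol 1: Covariate-Free Online Estimation.** For $t=1,\dots,T$:
> 1. The oracle publishes $\hat f^t\in\mathcal F$.
> 2. The learner chooses a distribution $\mu^t$ on $\mathcal Z^{\mathcal X}$ as a function of $\hat f^1,\dots,\hat f^t$.
> 3. Nature chooses $x^t$. The learner never sees $x^t$, the outcome, or its own loss.

The learner knows $\mathcal F$, $T$ and $\beta$. The minimax error is

$$\mathfrak M(\mathcal F,T,\beta)=\inf_{\text{learners}}\ \sup_{\beta\text{-admissible sequences}}\mathbf{Est}^{\mathsf{On}}(T).$$

When outcomes are noiseless, every admissible sequence comes from an oracle that depends only on the data. That oracle returns $\hat f^t$ on the data of the sequence, and an exact fit from $\mathcal F$ on any other data.

To see why the task is not hopeless, take the singletons $\mathbf 1\{x=a\}$ on $\mathbb N$ with $\beta=0$. Copying the oracle fails, because it can name a fresh false point in every round. Suppose instead that we believe a point once it has been named $\sqrt T$ times. At most $\sqrt T$ false points are ever believed. Each costs at most one mistake, since it cannot be named again after nature plays it. The true point, once played, is named in every later round, so it costs $O(\sqrt T)$ mistakes.

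This rule is tailored to singletons, and it leaves two questions.

1. *Which classes admit sublinear error in Protocol 1?*
2. *What is the minimax rate of each such class?*

### 1.2 Contributions

**Minimax rates for classification.** Theorem 3.1 answers both questions for all binary classes. Sublinear error is possible exactly when the Littlestone dimension is finite. For an infinite class of finite dimension and $T\ge b:=\lfloor\beta\rfloor+1$,

$$\mathfrak M(\mathcal F,T,\beta)=\Theta_{\mathcal F}\Big(\sqrt{bT\,\log^{k-1}(eT/b)}\Big),$$

where $k$ is the *flip number* of $\mathcal F$ (Definition 2.1). The power of $T$ is therefore the same for all these classes, while the powers of $\log T$ form a strict infinite hierarchy.

**Memoryless algorithms.** Foster et al. (2024, Section 6.2) ask whether a proper oracle lets memoryless learners escape their lower bound. It does not (Theorem 3.4). Our positive results thus need both properness and a memory of past estimators.

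**Implications for regression and density estimation.** Suppose the value space is totally bounded and the sequential dimension of the class is finite at every scale. Then any proper oracle with sublinear offline error yields sublinear online error without covariates. If the dimension is infinite at some scale, sublinear error is impossible even with covariates (Theorem 4.1).

## 2 Preliminaries

Throughout, $(\mathcal Z,\rho)$ is a metric space of diameter at most $1$, and $\mathsf D=\rho^2$. Classification is the case $\mathcal Z=\{0,1\}$. Logarithms are natural unless a base is shown, and all arbitrary choices are made by fixed rules.

**Sequential dimension.** Two classes $V_0,V_1$ are *$\gamma$-separated at $x$* if $\rho(f_0(x),f_1(x))\ge\gamma$ for all $f_0\in V_0$ and $f_1\in V_1$. Put $d_\gamma(\emptyset)=-1$, and declare $d_\gamma(V)\ge0$ for nonempty $V$. Declare $d_\gamma(V)\ge q+1$ if $V$ has two subclasses of dimension at least $q\ge 0$ that are $\gamma$-separated at some point.

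For $\mathcal Z=[0,1]$, this is the sequential fat-shattering dimension (Rakhlin et al., 2015). For binary classes and $\gamma\le1$, it is the Littlestone dimension $\mathrm{Ldim}$. A binary class with finite $\mathrm{Ldim}$ is a *Littlestone class*.

### 2.1 Query Learners and the Flip Number

A *query learner* (Angluin, 1988) is a deterministic procedure that identifies an unknown $g$ in a binary class $\mathcal F$. It may ask two kinds of query.

- A *membership query* $x$ is answered with $g(x)$.
- An *equivalence query* poses a *conjecture* $h\in\{0,1\}^{\mathcal X}$. If $h=g$, the run ends. Otherwise the answer is a *counterexample*, an arbitrary $x$ with $h(x)\ne g(x)$.

**Definition 2.1 (Flip number).** A query learner is a *$(Q,k)$-learner* if, for every $g\in\mathcal F$ and every choice of counterexamples, it ends within $Q$ queries and its conjectures $h_0,\dots,h_r=g$ satisfy

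$$\#\{i<r:\ h_i(x)\ne h_{i+1}(x)\}\le k\qquad\text{for every }x\in\mathcal X.$$

For a Littlestone class, $\mathrm{flip}(\mathcal F)$ is the least $k$ such that a $(Q,k)$-learner exists for some finite $Q$.

For a nonempty Littlestone class $V$, let $\mathrm{SOA}(V)(x)$ be a label $y$ that maximizes $\mathrm{Ldim}\{f\in V:f(x)=y\}$. This function agrees with $V$ wherever $V$ is unanimous. Restricting $V$ to the opposite label at any point lowers its dimension. Hence conjecturing $\mathrm{SOA}$ of the version space gives a $(d+1,d)$-learner, where $d=\mathrm{Ldim}(\mathcal F)$, and so $\mathrm{flip}(\mathcal F)\le d$. Conversely, if a learner uses only equivalence queries and never needs more than $q$ counterexamples, then $d\le q$ (Littlestone, 1988).

**Proposition 2.1 (Examples).**

1. $\mathrm{flip}(\mathcal F)=0$ if and only if $\mathcal F$ is finite.
2. Let $\mathcal F$ be an infinite family of sets whose intersections form strictly increasing chains of bounded length only. Then $\mathrm{flip}(\mathcal F)=1$. This covers the subsets of $\mathbb N$ of size at most $d$, and the zero sets of real polynomials of degree at most $d$ in a fixed number of variables, for any $d\ge1$.
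3. Let $\mathrm{lcp}$ denote the length of the longest common prefix. For $k\ge1$, the class $\mathcal F_k=\{x\mapsto \mathrm{lcp}(a,x)\bmod 2: a\in\mathbb N^k\}$ on $\mathbb N^k$ has $\mathrm{flip}(\mathcal F_k)=\mathrm{Ldim}(\mathcal F_k)=k$.

### 2.2 Paper Organization

Section 3 treats classification, Section 4 treats general value spaces, and Section 5 discusses open problems. Appendix A covers related work. Appendices B–D contain all proofs.

## 3 Statistical Complexity of Covariate-Free Classification

In this section $\mathcal F$ is binary with $|\mathcal F|\ge2$, and

$$b=\lfloor\beta\rfloor+1,\qquad T\ge b,\qquad \Lambda=1+\log(T/b).$$

**Theorem 3.1 (Classification of minimax rates).**

1. If $\mathcal F$ is finite, then $b/2\le\mathfrak M(\mathcal F,T,\beta)\le b|\mathcal F|$.
2. If $\mathcal F$ is an infinite Littlestone class and $k=\mathrm{flip}(\mathcal F)$, then
$$c_k\sqrt{bT\Lambda^{k-1}}\ \le\ \mathfrak M(\mathcal F,T,\beta)\ \le\ C_{\mathcal F}\sqrt{bT\Lambda^{k-1}},$$
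where $c_k>0$ depends only on $k$, and $C_{\mathcal F}$ only on $\mathcal F$.
3. If $\mathrm{Ldim}(\mathcal F)=\infty$, then $\mathfrak M(\mathcal F,T,\beta)\ge T/2$.

Parts 1 and 3 are elementary. Part 2 follows from the next two theorems.

### 3.1 Minimax Rates for Infinite Littlestone Classes

**Algorithm and minimax upper bound.** The learner cannot query $f^\star$, but it can answer any query about $\hat f^t$. In each round, Algorithm 1 runs a query learner from scratch on the target $\hat f^t$. It then takes a weighted vote among the conjectures made along the way.

The weights are motivated as follows. If a conjecture $h$ has erred often on the hidden data, then all later estimators disagree with $h$ on that data. Lemma B.3 uses this to construct a rule $\mathrm{cex}^t(h)$ that, from the estimators alone, refutes such an $h$ with the same few counterexamples from then on. A *surprising* counterexample is therefore evidence in favor of $h$, and we weight each conjecture by the empirical surprisal of its refutation.

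For $I\subseteq\{0,\dots,r\}$, let $\ell(I)$ be the number of maximal intervals of $I$ that contain neither $0$ nor $r$.

> **Algorithm 1: Surprisal Vote.** Input: a $(Q,k)$-learner. In round $t$:
> 1. Run the query learner on the target $\hat f^t$, answering each wrong conjecture $h$ with $\mathrm{cex}^t(h)$. Let $h_0^t,\dots,h_r^t$ be its conjectures.
> 2. Let the *node* $u_i^t$ be the list of all answers received before $h_i^t$ was posed. Let $N^t(u)$ be the number of rounds $s\le t$ that visited the node $u$.
> 3. Set $n_0^t=T$, $\ n_i^t=\max\{N^t(u_i^t),b\}$ for $1\le i\le r$, and $n_{r+1}^t=b$.
> 4. With $I_y(x)=\{i:h_i^t(x)=y\}$, predict
> $$\bar f^t(x)\in\arg\max_{y\in\{0,1\}}\Big\{\sum_{i\in I_y(x)}\log\frac{n_i^t}{n_{i+1}^t}+\ell(I_y(x))\log\Lambda\Big\}.$$

For singletons, with first conjecture $0$, the algorithm believes a point once it has been named more than $\sqrt{bT}$ times. This recovers the rule of Section 1.1.

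**Theorem 3.2 (Main upper bound).** Let $d=\mathrm{Ldim}(\mathcal F)<\infty$. Given a $(Q,k)$-learner with $k\ge1$, Algorithm 1 satisfies

$$\mathbf{Est}^{\mathsf{On}}(T)\le 2^{O(Qd\log(d+1))}\sqrt{bT\Lambda^{k-1}}$$

on every $\beta$-admissible sequence. In particular, $\mathfrak M(\mathcal F,T,\beta)\le 2^{O(d^2\log(d+1))}\sqrt{bT\Lambda^{d-1}}$.

**Minimax lower bound.** The logarithms cannot be removed for any class, even by a randomized learner.

**Theorem 3.3 (Main lower bound).** If $\mathcal F$ is a Littlestone class with $\mathrm{flip}(\mathcal F)\ge k\ge1$, then $\mathfrak M(\mathcal F,T,\beta)\ge c_k\sqrt{bT\Lambda^{k-1}}$.

The proof first shows that if no query learner manages with $k-1$ flips, then the class contains a $k$-fold nested system of exceptions to exceptions. An oracle that explores this system confronts the learner with the singleton dilemma at every level and time scale. Each level after the first contributes a harmonic sum.

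The class $\mathcal F_d$ shows that the exponent $d-1$ in Theorem 3.2 is optimal. An exponential dependence on $d$ is also unavoidable, in the following sense.

**Proposition 3.1.** For every $T$, some class with $\mathrm{Ldim}(\mathcal F)\le\log_2(2T+1)$ has $\mathfrak M(\mathcal F,T,0)\ge T/2$.

### 3.2 Impossibility of Memoryless Algorithms with Proper Oracles

Following Foster et al. (2024), call a learner *memoryless* if $\mu^t$ depends only on $t$ and $\hat f^t$. Their lower bound for proper oracles assumes that the learner is proper and time-invariant. We remove both assumptions.

An *eluder sequence* of length $N$ (Russo and Van Roy, 2013; Li et al., 2022) consists of $f^\star,g_1,\dots,g_N\in\mathcal F$ and points $z_1,\dots,z_N$ such that each $g_i$ agrees with $f^\star$ on $z_1,\dots,z_{i-1}$ but not on $z_i$.

**Theorem 3.4 (Memoryless lower bound).** If $\mathcal F$ has an eluder sequence of length $N$, then every memoryless learner has error at least $\frac13\min\{T,bN/2\}$ on some $\beta$-admissible sequence. This bound is $\Omega(\min\{T,b|\mathcal X|\})$ for the singletons on a finite set $\mathcal X$, and it is $T/3$ for every infinite class.

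## 4 Application to Regression and Conditional Density Estimation

Now let $(\mathcal Z,\rho)$ be totally bounded. This covers square loss on $[0,1]$, and squared Hellinger distance between distributions on a finite alphabet.

**Theorem 4.1 (Characterization of covariate-free learnability).** Let $\beta_T>0$ with $\beta_T=o(T)$.

1. If $d_\gamma(\mathcal F)<\infty$ for all $\gamma>0$, then $\mathfrak M(\mathcal F,T,\beta_T)=o(T)$.
2. If $d_\gamma(\mathcal F)=\infty$ for some $\gamma>0$, then every learner has error at least $\gamma^2T/4$ on some $\beta_T$-admissible sequence, even if it sees the past covariates.

The guarantee in part 1 holds for each admissible sequence separately. It therefore applies under any noise model, on the event that the oracle satisfies (1).

## 5 Discussion

With a proper oracle, access to the covariates affects the rate of online estimation but not whether it is possible. The effect on the rate is large. When $\beta=0$, a learner with covariates recovers the labels and makes at most $\mathrm{Ldim}(\mathcal F)$ mistakes. Without covariates, every infinite binary class costs $\Omega(\sqrt T)$.

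**Further directions.** Our results are information-theoretic, and we make no claim about running time. We have not determined the best constant $C_{\mathcal F}$, and Theorem 4.1 does not give sharp rates. It would also be interesting to know how much memory is needed to move from the linear error of Theorem 3.4 to the rates of Theorem 3.1.

# Part I: Additional Discussion

## A Additional Related Work

**Online learning from offline oracles.** The closest work is Foster et al. (2024). For Littlestone classes they obtain error $O(\sqrt{\beta dT\log T}+d\log T)$, using the covariates and allowing improper oracles. Their covariate-free upper bounds copy the oracle and require a finite domain or coverability. Assos et al. (2023), Kozachinskiy and Steifer (2024) and Attias et al. (2026) study a complementary restriction, in which the data are visible and the class is hidden behind an oracle. Qin and Zhang (2026) study offline oracles for contextual bandits.

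**Limited feedback.** In apple tasting (Helmbold et al., 2000), Raman et al. (2024) prove a trichotomy of rates $1$, $\sqrt T$ and $T$. Their learner sees every covariate and can obtain labels by predicting $1$. No logarithmic hierarchy arises there.

**Origins of the techniques.** Counting mind changes at each point goes back to Putnam (1965). Proposition 2.1 uses the closure algorithm, and the classes $\mathcal F_k$ are nested differences; see Helmbold et al. (1990) for both notions. Lemma B.2 combines the double sampling of Haussler and Welzl (1987) with the expert construction of Ben-David et al. (2009). Lemma B.3 adapts the standard passage from thresholds to Littlestone trees (see Alon et al., 2019). Lemma C.1 tests a candidate on a small set of points, an idea from Hegedüs (1995), Hellerstein et al. (1996) and Chase and Freitag (2020). To our knowledge, the flip number of a class, the surprisal vote and the rates in Theorem 3.1(2) are new.

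# Part II: Proofs

## B Technical Tools

For the first lemma, let $1\le b\le T$ be integers and $\Lambda=1+\log(T/b)$. Suppose each round $t\le T$ is assigned a path $u_0^t,\dots,u^t_{r(t)}$ that descends from a root of a fixed forest. Define $N^t$ and $n_i^t$ as in Algorithm 1. Then $n_i^t$ is nonincreasing in $i$.

**Lemma B.1 (Counting lemma).** Let $E$ be a set of rounds whose paths share a root and have $r(t)=r$. Let $I\subseteq\{0,\dots,r\}$ and $\kappa\ge2$. Assume the following.

> $(\ast)$ For every $i\notin I$ and every node $u$ of depth $i$, all but at most $2b$ of the rounds of $E$ that visit $u$ continue to one of at most $\kappa$ children of $u$. For $i=r$, this means that at most $2b$ rounds of $E$ visit $u$.

Then for every $K>0$,

$$\#\Big\{t\in E:\ \prod_{i\in I}\frac{n_i^t}{n_{i+1}^t}\le K\Big\}\le(3\kappa)^{r+1}\,bK\Lambda^{\ell(I)}.$$

**Proof.** Put $W_i^t=\prod_{l\in I,\,l\ge i}n_l^t/n_{l+1}^t\ge1$. For $i\le r$, let $B_i$ be the least number such that

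$$\#\{t\in E:\ u_i^t=u,\ W_i^t\le K\}\le B_iK\qquad\text{for all nodes }u\text{ and all }K>0. \tag{3}$$

Put $B_{r+1}=0$. The set in (3) is empty when $K<1$.

Split $\{0,\dots,r\}$ into maximal intervals $[i,j)$ that lie inside $I$ or inside its complement. Let $\phi=\Lambda$ for the intervals counted by $\ell(I)$, and $\phi=1$ for the others. It suffices to show that each interval satisfies

$$B_i+b\le(3\kappa)^{j-i}\phi\,(B_j+b), \tag{4}$$

since chaining these inequalities gives $B_0\le(3\kappa)^{r+1}b\Lambda^{\ell(I)}$. Fix $u$ and $K\ge1$, and consider the rounds counted in (3).

*Case 1: $[i,j)$ is disjoint from $I$.* Apply $(\ast)$ successively at depths $i,\dots,j-1$. This discards at most $2b(1+\kappa+\dots+\kappa^{j-i-1})\le2b\kappa^{j-i}$ rounds. The remaining rounds reach one of at most $\kappa^{j-i}$ nodes of depth $j$, and none remain if $j=r+1$. Since $W_i^t=W_j^t$, we get $B_i\le\kappa^{j-i}(2b+B_j)$, which implies (4).

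*Case 2: $[i,j)\subseteq I$.* Here $W_i^t=(n_i^t/n_j^t)W_j^t$. A counted round with $n_j^t=b$ has $N^t(u)\le n_i^t\le bK$. The numbers $N^t(u)$ are distinct positive integers on the rounds visiting $u$, so there are at most $bK$ such rounds. If $j=r+1$, there are no others.

Group the other counted rounds by the node $v=u_j^t$. In each group, let the round $t_v$ maximize $n_j^t/n_i^t$. Call the maximum $\theta_v$, and put $c_v=N^{t_v}(v)>b$. Every round of the group has $W_j^t\le K\theta_v$. The groups therefore contain at most $B_jK\sum_v\theta_v$ rounds in total.

If $i=0$, then $\sum_v\theta_v=\sum_vc_v/T\le1$. If $i>0$, list the nodes as $v_1,v_2,\dots$ in increasing order of $t_v$, and put $s_a=c_{v_1}+\dots+c_{v_a}$ and $s_0=0$. A round that visits one of these nodes also visits $u$, and no round visits two of them. Hence $s_a\le N^{t_{v_a}}(u)\le T$, and

$$\sum_v\theta_v\le\sum_a\frac{s_a-s_{a-1}}{s_a}\le1+\log\frac T{b}=\Lambda.$$

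In every subcase $B_i\le b+\phi B_j$, which implies (4). ∎

For the next two lemmas, fix $\gamma>0$ with $d=d_\gamma(\mathcal F)<\infty$, and fix a function $h:\mathcal X\to\mathcal Z$. Write $\Delta_f(x)=\rho(f(x),h(x))$. A point $x$ *hits* $f$ if $\Delta_f(x)\ge4\gamma$. A set hits $f$ if one of its points does.

Let $\nu$ be the least integer $\nu\ge8$ with $(2\nu+1)^d2^{-\nu/4}<1/2$, and put

$$\kappa=2\nu(\nu+1)^{d+1}.$$

For $d\ge1$, we have $\nu=O(d\log(d+1))$ and $\kappa=2^{O(d\log(d+1))}$.

**Lemma B.2 (Nets with a margin).** Let $G\subseteq\mathcal F$, and let $\pi$ be a finitely supported distribution with $\pi\{\Delta_f\ge5\gamma\}\ge1/2$ for all $f\in G$. Then some set of at most $\nu$ points hits every $f\in G$.

**Proof.** Say that $f$ gives $x$ the tag $1$ if $\Delta_f(x)\ge5\gamma$, the tag $0$ if $\Delta_f(x)<4\gamma$, and no tag otherwise. Classes with opposite tags at $x$ are $\gamma$-separated there.

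We claim that for any list of $2\nu$ points, there are at most $(2\nu+1)^d$ binary strings such that each $f\in\mathcal F$ matches one of them at all tagged positions. Scan the list, starting from $V=\mathcal F$. At each point, guess the tag $y$ whose subclass of $V$ has the larger dimension. If $f$ has the tag $1-y$, record $1-y$ and restrict $V$ to that tag, which lowers its dimension. Otherwise record $y$. There are at most $d$ corrections, and their positions determine the string. This proves the claim.

Suppose the lemma fails. Draw two independent samples of size $\nu$ from $\pi$. Some $f\in G$ tags the whole first sample $0$. By Chebyshev's inequality, this $f$ gives the tag $1$ to at least $\nu/4$ points of the second sample with probability at least $1-4/\nu\ge1/2$.

Now swap the $i$-th points of the two samples with probability $1/2$, independently for each $i$. This preserves their joint law. For a fixed string, the probability that the swaps leave only zeros in the first half and at least $\nu/4$ ones in the second is at most $2^{-\nu/4}$. By the claim, $1/2\le(2\nu+1)^d2^{-\nu/4}$, a contradiction. ∎

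**Lemma B.3 (Selecting counterexamples).** Call round $t$ *active* if some point hits $\hat f^t$. There is a rule that, in each active round, uses only $h$ and $\hat f^{1:t}$ to select a point $\mathrm{cex}^t(h)$ at which $\Delta_{\hat f^t}\ge3\gamma$, and that has the following property.

Suppose that for each $t$, fewer than $b$ rounds $s<t$ have $\rho(\hat f^t(x^s),f^\star(x^s))>\gamma$. Take the rounds with $\Delta_{f^\star}(x^t)\ge6\gamma$ and delete the first $2b$ of them. Then the remaining rounds are active, and $\mathrm{cex}^t(h)$ takes at most $\kappa$ values on them.

**Proof.** *The rule.* Divide the active rounds into consecutive phases. Round $t$ joins the current phase if some set of at most $\nu$ points hits $\hat f^t$ and all earlier estimators of that phase. Otherwise it starts a new phase.

Each phase keeps a pool of points, initially empty. If the pool contains a point with $\Delta_{\hat f^t}\ge3\gamma$, select it. If not, add to the pool a set of at most $\nu$ points that hits all estimators of the phase so far, including $\hat f^t$. Then select a point of that set which hits $\hat f^t$.

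*Pools are small.* Suppose that the sets $Z_1,\dots,Z_N$ are added during one phase, in rounds with estimators $f_1,\dots,f_N$. Then

$$Z_j\text{ hits }f_i\ \text{ for }i\le j,\qquad \Delta_{f_i}<3\gamma\text{ on }Z_j\ \text{ for }i>j. \tag{5}$$

Property (5) passes to subsequences. We show by induction on $q$ that $N\ge(\nu+1)^q$ implies $d_\gamma\{f_1,\dots,f_N\}\ge q$. The case $q=0$ is clear.

For $q\ge1$, put $j=\nu(\nu+1)^{q-1}$. Some $z\in Z_j$ hits at least $(\nu+1)^{q-1}$ of $f_1,\dots,f_j$. These functions are $\gamma$-separated at $z$ from $f_{j+1},\dots,f_N$, of which there are also at least $(\nu+1)^{q-1}$. Both families have dimension at least $q-1$, which completes the induction. Thus $N<(\nu+1)^{d+1}$, and each pool has at most $\kappa/2$ points.

*Two phases suffice.* We may assume that there are more than $2b$ rounds with $\Delta_{f^\star}(x^t)\ge6\gamma$. Let $\tau$ be the round just after the $2b$-th of them. Let $\pi$ be uniform on the covariates of those first $2b$ rounds, counted with multiplicity.

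For $t\ge\tau$, the estimator $\hat f^t$ is within $\gamma$ of $f^\star$ on at least half of these covariates, so $\pi\{\Delta_{\hat f^t}\ge5\gamma\}\ge1/2$. By Lemma B.2, one set of at most $\nu$ points hits all of $\hat f^\tau,\dots,\hat f^T$. These rounds are therefore active, and a phase that starts at or after $\tau$ never ends. So they lie in at most two phases. ∎

For classification we take $\gamma=1/6$. Then each of the conditions $\Delta_f(x)\ge3\gamma,\dots,\Delta_f(x)\ge6\gamma$ means $f(x)\ne h(x)$, and round $t$ is active exactly when $\hat f^t\ne h$. This defines the rule in Algorithm 1. The rule for $h$ is computed from all of $\hat f^{1:t}$, whether or not $h$ was conjectured in earlier rounds.

## C Proofs from Sections 2 and 3

### C.1 Proof of Theorem 3.2

A node determines its conjecture and all earlier nodes of its run. Hence the nodes form a forest.

Fix a $\beta$-admissible sequence. The *signature* of round $t$ consists of two items:

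- the list of answers in its run, with every counterexample replaced by the symbol "no";
- the set $I=\{i:h_i^t(x^t)=f^\star(x^t)\}$.

There are at most $3^Q2^Q$ signatures. Let $E$ be the set of rounds with one given signature. These rounds share a root and a value of $r$. Within $E$, the node $u_{i+1}^t$ is determined by $u_i^t$ and the counterexample to $h_i^t$.

Let $i\notin I$, and let $u$ be a node of depth $i$ with conjecture $h$. Every round of $E$ that visits $u$ has $h(x^t)\ne f^\star(x^t)$. Since $\beta<b$, Lemma B.3 applies. It shows that all but $2b$ of these rounds have $\hat f^t\ne h$ and use one of at most $\kappa$ counterexamples. This is condition $(\ast)$.

Write $W^t(I)=\prod_{i\in I}n_i^t/n_{i+1}^t$ and $I^c=\{0,\dots,r\}\setminus I$. By telescoping, $W^t(I)W^t(I^c)=T/b$. The conjectures flip at most $k$ times at $x^t$, so $\ell(I)+\ell(I^c)\le k-1$. If the algorithm errs in a round $t\in E$, then $W^t(I)\Lambda^{\ell(I)}\le W^t(I^c)\Lambda^{\ell(I^c)}$, and therefore

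$$W^t(I)\le\Lambda^{-\ell(I)}\sqrt{\Lambda^{k-1}T/b}.$$

By Lemma B.1, this happens in at most $(3\kappa)^Q\sqrt{bT\Lambda^{k-1}}$ rounds of $E$. Summing over signatures gives at most $(18\kappa)^Q\sqrt{bT\Lambda^{k-1}}$ mistakes. The second assertion follows by using the $(d+1,d)$-learner of Section 2.1. ∎

### C.2 Proof of Theorem 3.3

We first record two simple bounds:

$$\mathfrak M(\mathcal F,T,0)\ge\tfrac12\min\{T,\mathrm{Ldim}(\mathcal F)\},\qquad \mathfrak M(\mathcal F,T,\beta)\ge b\,\mathfrak M(\mathcal F,\lfloor T/b\rfloor,0). \tag{6}$$

For the first, follow a uniformly random path in a shattered tree. Let $\hat f^t$ be a fixed member of $\mathcal F$ consistent with the first $t-1$ edges, and present $f^\star$ once the path ends. The label of each point on the path is then a fair coin given $\hat f^{1:t}$.

For the second, take a $0$-admissible sequence of length $\lfloor T/b\rfloor$. Repeat each round $b$ times, and pad with rounds in which the estimator is $f^\star$. An estimator can err only on the at most $b-1$ earlier rounds of its own block, so the result is $\beta$-admissible. Averaging a learner's $b$ distributions within each block gives a learner for the original sequence with at most $1/b$ times the error.

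**Nested exceptions.** Let $P=(p_0,\dots,p_j)$ be a sequence in $\{0,1\}^{\mathcal X}$. A point $x$ *alternates on $P$* if $p_i(x)\ne p_{i+1}(x)$ for all $i<j$. For $k,m\ge1$, define *$(k,m)$-hard* sequences by downward induction on $j\le k$.

- If $j=k$, then $P$ is hard when $p_k\in\mathcal F$ and some point alternates on $P$.
- If $j<k$, then $P$ is hard when, for every $S\subseteq\mathcal X$ with $|S|\le m$, some $p_{j+1}$ agrees with $p_j$ on $S$ and makes $(P,p_{j+1})$ hard.

Call $\mathcal F$ *$k$-hard* if, for every $m$, some one-term sequence $(p_0)$ is $(k,m)$-hard. Theorem 3.3 is the combination of Lemmas C.1 and C.3 below.

**Lemma C.1.** A Littlestone class with $\mathrm{flip}(\mathcal F)\ge k\ge1$ is $k$-hard.

**Proof.** Suppose that for some $m$, no one-term sequence is hard. We build a learner with at most $k-1$ flips. Every non-hard $P=(p_0,\dots,p_j)$ with $j<k$ has a set $S(P)$ of at most $m$ points with this property: $(P,p)$ is non-hard whenever $p$ agrees with $p_j$ on $S(P)$.

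The learner keeps the class $V$ of functions consistent with all answers so far, and repeats the following steps.

1. Form the candidate $p=\mathrm{SOA}(V)$.
2. For every subsequence $\sigma$ of the earlier conjectures that has at most $k-1$ terms (possibly none) and for which $(\sigma,p)$ is non-hard, ask membership queries on $S(\sigma,p)$.
3. If all these answers agree with $p$, pose $p$ as a conjecture. Otherwise discard it.

Each iteration that does not end the run lowers $\mathrm{Ldim}(V)$. With $d=\mathrm{Ldim}(\mathcal F)$, the learner therefore makes at most $(d+1)(2^dm+1)$ queries.

We claim that every nonempty subsequence of the conjectures with at most $k+1$ terms is non-hard. For one term, this is our assumption. Consider a subsequence $(\sigma,h,h')$. By induction $(\sigma,h)$ is non-hard, so $S(\sigma,h)$ was queried before $h$ was posed, and $h$ agrees with the target on this set. The later conjecture $h'$ agrees with all previous answers, and hence with $h$ on $S(\sigma,h)$. So $(\sigma,h,h')$ is non-hard.

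If the conjectures flipped at least $k$ times at some point, that point would alternate on a subsequence of $k+1$ conjectures ending in $h_r=g\in\mathcal F$. Such a subsequence is hard, contrary to the claim. ∎

**Forcing mistakes.** Fix a deterministic learner for Protocol 1, extended arbitrarily past round $T$. A *segment* is a nonempty finite sequence of members of $\mathcal F$, presented as estimators after some history. A *mark* of a segment is a triple $(t,x,y)$ such that:

- $t$ is a round of the segment and $\bar f^t(x)\ne y$;
- $\hat f^s(x)=y$ in all later rounds $s$ of the segment.

Whenever we count marks, they have distinct rounds. Given $P=(p_0,\dots,p_j)$, a mark whose point alternates on $P$ is *inner* if $y=p_j(x)$, and *outer* otherwise. Thus inner marks for $(P,p_{j+1})$ are outer for $P$, and outer marks for $(P,p_{j+1})$ are inner for $P$.

**Lemma C.2.** Let $\lambda\ge1$ satisfy $\lambda^k\le e^{3\lambda}$, and put $R_q=e^{3\lambda(q+1)}$. Let $P=(p_0,\dots,p_j)$ be $(k,m)$-hard, and put $q=k-j$. Let $A\ge R_q$ be real, and let $S\subseteq\mathcal X$ satisfy $|S|+R_qA\le m$.

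After any history, there is a segment of length $L\le R_qA$ whose members all agree with $p_j$ on $S$, and which has either

- (a) at least $A$ inner marks, or
- (b) at least $\lambda^qL/(2A)$ outer marks.

**Proof.** We use induction on $q$. For $q=0$, let $x$ alternate on $P$. Present $p_k$ until the learner predicts $p_k(x)$ at $x$, for at most $\lceil A\rceil\le2A$ rounds. If the learner does so, the last round carries an outer mark, and (b) holds. Otherwise all $\lceil A\rceil$ rounds carry inner marks, and (a) holds.

Let $q\ge1$ and $R=R_{q-1}$. We build the segment in stages $a=1,2,\dots$, collecting inner marks for $P$. Let $s_a$ be $RA$ plus the total length of the stages before stage $a$. Stage $a$ is run if $s_a<e^{2\lambda}RA$.

Let $S_a$ consist of $S$ and the points of the marks collected so far, and put $A_a=\lambda^qs_a/A$. Using $A\ge e^{3\lambda}R\ge\lambda^qR$ and $2\le e^\lambda$, we have

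$$A_a\ge R,\qquad RA_a\le s_a,\qquad |S_a|+RA_a\le|S|+2s_a\le|S|+R_qA\le m.$$

Choose $p_{j+1}$ that agrees with $p_j$ on $S_a$ and makes $(P,p_{j+1})$ hard. Apply the induction hypothesis to $(P,p_{j+1})$, $A_a$ and $S_a$. This gives stage $a$, with length $1\le L_a\le s_a$.

The members of this stage agree with $p_j$ on $S_a$, so all marks collected earlier remain marks. The total length so far satisfies $L\le2s_a\le R_qA$.

If the stage satisfies (a), stop. It supplies at least $A_a\ge\lambda^qL/(2A)$ outer marks for $P$, which gives (b) for $P$.

Otherwise, collect the outer marks of the stage, which are inner for $P$. Their number is at least

$$\frac{\lambda^{q-1}L_a}{2A_a}=\frac A{2\lambda}\cdot\frac{L_a}{s_a}\ge\frac A{2\lambda}\log\frac{s_{a+1}}{s_a}.$$

If no stage satisfies (a), the process ends when $s_a$ has grown by a factor of at least $e^{2\lambda}$. The bounds then telescope to at least $A$ inner marks, which gives (a) for $P$. ∎

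**Lemma C.3.** If $\mathcal F$ is $k$-hard and $|\mathcal F|\ge2$, then $\mathfrak M(\mathcal F,T,\beta)\ge c_k\sqrt{bT\Lambda^{k-1}}$.

**Proof.** First let $\beta=0$, and fix a deterministic learner. Put

$$\lambda=\frac{\log T}{9k},\qquad R=R_{k-1}=T^{1/3},\qquad A=\sqrt{T\lambda^{k-1}},\qquad m=T+1.$$

For $T\ge T_0(k)$, we have $\lambda\ge1$, $\ \lambda^k\le e^{3\lambda}$, $\ A\ge R$ and $RA\le T/2$.

Take a hard sequence $(p_0)$ and any point $x_\circ$. Run stages while their total length is below $T/2$. In each stage, let $S$ consist of $x_\circ$ and the points of the marks collected so far, so that $|S|+RA\le m$. Choose $p_1$ that agrees with $p_0$ on $S$ and makes $(p_0,p_1)$ hard. Apply Lemma C.2 to $(p_0,p_1)$, $A$ and $S$.

In case (a), stop with at least $A$ marks. Otherwise, collect the outer marks. Their labels agree with $p_0$, so later stages preserve them. If case (a) never occurs, we collect at least $\lambda^{k-1}(T/2)/(2A)=A/4$ marks. Either way, we obtain a segment of length at most $T$ with at least $A/4$ marks, all of whose members agree at $x_\circ$.

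Let $f^\star$ be the last member of the segment, and discard any mark in its last round. Present $f^\star$ in the remaining rounds. For each remaining mark $(t,x,y)$, set $x^t=x$. In all other rounds, set $x^t=x_\circ$. Every estimator after round $t$ agrees with $f^\star$ at $x^t$, so the sequence is $0$-admissible. The learner makes at least $A/4-1$ mistakes.

A randomized learner has at least half the error of the deterministic learner that predicts its more likely label. Hence $\mathfrak M(\mathcal F,T,0)\ge A/8-1/2$ for $T\ge T_0(k)$. By (6), $\mathfrak M(\mathcal F,T,0)\ge1/2$ for all $T$. So there is $c_k'>0$ such that

$$\mathfrak M(\mathcal F,T,0)\ge c_k'\sqrt{T(1+\log T)^{k-1}}\qquad\text{for all }T\ge1.$$

For general $\beta$, apply the second bound in (6). The horizon $T'=\lfloor T/b\rfloor$ satisfies $T'\ge T/(2b)$ and $1+\log T'\ge\Lambda/2$, which gives the claim. ∎

### C.3 Remaining Proofs

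**Proof of Proposition 2.1.** (1) With no flips, the first conjecture is the target. It is determined by fewer than $Q$ membership answers, so $|\mathcal F|\le2^Q$. Conversely, a member of a finite class is identified by $|\mathcal F|-1$ membership queries.

(2) Conjecture $\emptyset$ first. Afterwards, conjecture the intersection of all members of $\mathcal F$ that contain the counterexamples so far. The conjectures stay inside the target and increase strictly. So their number is bounded, the class is Littlestone, and each point flips at most once. By (1), the flip number is not $0$. For polynomials, a strict chain of intersections gives a strict chain of linear spaces of vanishing polynomials of degree at most $d$, so its length is bounded.

(3) Put $p_j(x)=\mathrm{lcp}(a_{1:j},x)\bmod2$. A learner that knows $a_{1:j}$ conjectures $p_j$. Any counterexample begins with $a_{1:j+1}$, so $\mathrm{flip}(\mathcal F_k)\le\mathrm{Ldim}(\mathcal F_k)\le k$.

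Given $a_{1:j}$ and a finite set $S$, choose $a_{j+1}$ different from the $(j+1)$-th coordinate of every point of $S$. Then $p_{j+1}=p_j$ on $S$. The point $a$ alternates on $(p_0,\dots,p_k)$, so $\mathcal F_k$ is $k$-hard. The class is infinite, and comparing Lemma C.3 with Theorem 3.2 as $T\to\infty$ gives $\mathrm{flip}(\mathcal F_k)\ge k$. ∎

**Proof of Theorem 3.1.** Part 2 follows from Proposition 2.1(1) and Theorems 3.2 and 3.3. The lower bounds in parts 1 and 3 follow from (6), since $0$-admissible sequences are $\beta$-admissible. For the upper bound in part 1, predict $\bar f^t=\hat f^t$. A function that has caused $b>\beta$ mistakes cannot be presented again. ∎

**Proof of Proposition 3.1.** Let $\mathcal X$ consist of all subsets of $\{1,\dots,2T+1\}$, and let $\mathcal F$ consist of the $2T+1$ functions $f_a(x)=\mathbf 1\{a\in x\}$. Draw $a_1,\dots,a_{T+1}$ uniformly without replacement. Put $\hat f^t=f_{a_t}$ and $f^\star=f_{a_{T+1}}$.

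The sequence is $0$-admissible provided each $x^t$ contains or avoids $U_t=\{a_{t+1},\dots,a_{T+1}\}$. Among such covariates, choose one with the largest expected loss, and call that loss $L_t(U_t)$. If $U$ and $U'$ are disjoint, the covariate $x=U$ is available for both, with opposite labels. So $L_t(U)+L_t(U')\ge1$.

Given $a_{1:t}$, at least $2|U_t|$ indices remain unused. We can therefore couple two disjoint copies of $U_t$, which gives $\mathbb E\,L_t(U_t)\ge1/2$. Summing over $t$ proves the claim. ∎

**Proof of Theorem 3.4.** Let $M$ be the worst-case error of the learner. Let $q_i^t$ be the probability that, on input $g_i$ in round $t$, it predicts $g_i(z_i)$ at $z_i$. Put $H=\lceil N/2\rceil$ and $T'=\min\{T,bH\}$.

Take the target $g_i$, with the estimator $g_i$ and the covariate $z_i$ in every round. This gives $\sum_{t\le T'}(1-q_i^t)\le M$ for each $i\le N$.

Next take the target $f^\star$ and a shift $s\in\{0,\dots,H-1\}$. In each round $t\le T'$, use $g_i$ and $z_i$ with $i=s+\lceil t/b\rceil\le N$. Afterwards present $f^\star$. Each estimator errs on at most $b-1$ earlier rounds, so the sequence is admissible. This gives $\sum_{t\le T'}q^t_{s+\lceil t/b\rceil}\le M$.

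The $HT'$ pairs $(i,t)$ that occur in the shifted sequences are distinct. Adding all the inequalities gives $HT'\le(N+H)M\le3HM$, as required.

The singletons on $\mathcal X$ form an eluder sequence of length $|\mathcal X|-1$. For an infinite class, start from $V=\mathcal F$. Repeatedly choose a point $z_i$ on which $V$ is not unanimous, keep an infinite side as the new $V$, and take $g_i$ from the other side. After $N$ steps, any $f^\star\in V$ completes an eluder sequence, and $N$ is arbitrary. ∎

## D Proofs from Section 4

**Proof of Theorem 4.1, part 1.** Fix $\gamma>0$. Put $d=d_\gamma(\mathcal F)$ and $b=\lfloor\beta_T/\gamma^2\rfloor+1$, and take $T$ large enough that $b<T$. By (1), the hypothesis of Lemma B.3 holds. Partition $\mathcal Z$ into $J$ nonempty cells of diameter at most $\gamma$.

In round $t$, start from $V_0=\mathcal F$ and proceed as follows.

1. For each $x$, let $h_i(x)$ be a point of a cell $C$ that maximizes $d_\gamma\{f\in V_i:f(x)\in C\}$.
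2. If round $t$ is not active for $h_i$, stop and put $r=i$.
3. Otherwise, let $z=\mathrm{cex}^t(h_i)$ and let $C'$ be the cell of $\hat f^t(z)$. Put $V_{i+1}=\{f\in V_i:f(z)\in C'\}$.

Each $V_i$ contains $\hat f^t$. Since $\rho(h_i(z),\hat f^t(z))\ge3\gamma$, the cell of $h_i(z)$ and the cell $C'$ are at distance at least $\gamma$. Hence $d_\gamma(V_{i+1})<d_\gamma(V_i)$, and $r\le d$.

Let $u_i^t$ be the list of the first $i$ pairs $(z,C')$, and define $n_i^t$ as in Algorithm 1. Give $h_i$ the weight $\log(n_i^t/n_{i+1}^t)$. The weights sum to $\log(T/b)$. Let $\bar f^t(x)$ be any value $y$ such that the indices with $\rho(h_i(x),y)<6\gamma$ carry more than half of the weight. If there is no such value, predict arbitrarily.

Put $I=\{i:\rho(h_i(x^t),f^\star(x^t))<6\gamma\}$. If $I$ carries more than half of the weight, then a suitable $y$ exists at $x^t$. The two majorities share an index, so the loss is at most $(12\gamma)^2$.

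In every other round, $\prod_{i\in I}n_i^t/n_{i+1}^t\le\sqrt{T/b}$. Split the rounds into at most $2^{d+2}$ groups according to $(r,I)$. By Lemma B.3, each group satisfies $(\ast)$ with $\kappa J$ in place of $\kappa$. Lemma B.1 gives

$$\frac{\mathbf{Est}^{\mathsf{On}}(T)}T\le144\gamma^2+2^{d+2}(3\kappa J)^{d+1}\sqrt{\frac bT}\Big(1+\log\frac Tb\Big)^d.$$

The last term tends to $0$ because $b/T\to0$. As $\gamma$ is arbitrary, $\mathfrak M(\mathcal F,T,\beta_T)=o(T)$. ∎

**Proof of Theorem 4.1, part 2.** We first show, by induction on $q\ge 0$, that

$$d_\gamma(V\cup V')\ge q\quad\Longrightarrow\quad d_\gamma(V)+d_\gamma(V')\ge q-1.$$

We may assume that both dimensions on the right are finite. The case $q=0$ is clear. For $q\ge1$, take separated classes $U_0,U_1\subseteq V\cup V'$ of dimension at least $q-1$. Put $a_y=d_\gamma(U_y\cap V)$ and $a_y'=d_\gamma(U_y\cap V')$. By induction, $a_y+a_y'\ge q-2$.

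If $a_0>a_1$, then $a_0+a_1'\ge q-1$, and the other unequal cases are symmetric. If $a_0=a_1$ and $a_0'=a_1'$, then one of these two values is nonnegative, say $a_0$. Separation then gives $d_\gamma(V)\ge a_0+1$. This completes the induction.

It follows that if a union of $J$ classes has dimension at least $Jq$, then one of them has dimension at least $q$.

Partition $\mathcal Z$ into $J$ cells of diameter at most $\sqrt{\beta_T/T}$. Put $q_T=0$ and $q_{t-1}=Jq_t+1$, and let $V^0=\mathcal F$. Given $V^{t-1}$ of dimension at least $q_{t-1}$, there are a point $x^t$ and two subclasses of dimension at least $Jq_t$ that are $\gamma$-separated at $x^t$. Shrink each subclass so that its values at $x^t$ lie in one cell and its dimension is still at least $q_t$.

Let $\hat f^t$ be a fixed member of $V^{t-1}$. Choose $V^t$ from the two subclasses by a fair coin, and at the end take $f^\star\in V^T$. For $s<t$, both $\hat f^t$ and $f^\star$ lie in $V^s$, so their values at $x^s$ share a cell. The sequence is therefore $\beta_T$-admissible.

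The prediction at $x^t$ is independent of the $t$-th coin, even if the learner sees $x^{1:t}$. Its distances to the two sets of possible values sum to at least $\gamma$. So the expected loss in each round is at least $\gamma^2/4$. ∎
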